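# Counting the locally optimal frequency selections of a processor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the local minima of the energy consumption of a processor, viewed as a function of its $N$ selectable frequencies. The cost $g$ is assumed analytic, convex and not affine, and the likelihood of the frequencies has an analytic density $u$. If $g''u$ vanishes at exactly $m$ interior points of the frequency range, the number of local minima is asymptotic to $c_*N^m$, for an explicit constant $c_*>0$. We also count the saddle points of each index and find the limiting distribution of the excess energy over the local minima. For a uniform likelihood and a convex polynomial cost of degree $d$, the largest possible exponent is $\lfloor d/2\rfloor-1$. On average over the maximal frequency, the corresponding upper bound holds with a constant depending only on $d$.

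**Keywords:** energy consumption; frequency selection; local minima; free knots.

## 1 Introduction

A processor with dynamic voltage scaling offers a finite list of frequencies, fixed at design time. Gaujal and Thierry [5] model the choice of this list with a cost function $g$ and a measure $\mu$ recording how often each speed is wanted. The best $N$ frequencies minimize the integral against $\mu$ of the linear interpolation of $g$, and they can be approximated by dynamic programming.

For uniform $\mu$, the same authors write down the first order conditions. They expect many local minima in most cases, and note that a polynomial cost of degree $d$ may give $(d-1)^N$ solutions. This algebraic count does not tell which solutions are real, ordered and minimizing. We therefore ask how many locally optimal selections there really are, and how good they are. The answer matters for descent methods, such as those applied to this objective in [10].

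Earlier work deals with uniqueness. For the related problems of best $L_2$, $L_1$ and one-sided $L_1$ approximation by linear splines with free knots, Barrow, Chui, Smith and Ward [3] consider a smooth $g$ with $g''>0$. They prove that the best approximant is unique if $\log g''$ is concave or if $N$ is large. Chow [4] treats higher degrees. For quadratic $g$, our problem is the dual quantization of Pagès and Wilbertz [9]. In that setting Jourdain and Pagès [6] prove that a log-concave density has a single stationary point, and they give an example with several. We know of no result on the growth of the number of local minima once uniqueness fails.

We determine this growth for every fixed analytic instance with a convex, non-affine cost. It is polynomial in $N$, and the exponent is the number $m$ of interior points where $g''$ or the density of $\mu$ vanishes. If $m=0$, there is eventually only one stationary point. If $m\ge1$, a typical local minimum misses the optimal excess energy by a constant factor. For a uniform $\mu$ and suitable convex polynomials, the worst factor is exponential in the degree.

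The proof reads the first order conditions as a recurrence. For uniform $\mu$, this recurrence is the symplectic billiard of Albers and Tabachnikov [2], and we borrow two ideas from billiards. The first, due to Lazutkin [7], is that the steps are almost constant in a suitable coordinate. The second, due to Mather [8], is to examine the second variation at a point of zero curvature. Both are adapted to symplectic billiards in [2]. The loss of the near-invariance at such a point has also been observed in physics [11]. Here we describe this loss by a nonconstant analytic function of a phase, whose level sets give the stationary points and whose slope gives their indices.

Section 2 sets up the model and states the counting theorem, which is proved in Section 3. Section 4 deals with the energy of the local minima and with bounds that are uniform over polynomial costs.

## 2 The model

### 2.1 Stationary selections

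Throughout, $g$ and $u$ are real analytic on a neighborhood of $[0,1]$, and $d\mu=u(f)\,df$. The functions $w=g''$ and $u$ are nonnegative on $[0,1]$, and neither is identically zero.

A selection is a list $0=f_0\le f_1\le\dots\le f_N\le f_{N+1}=1$. It has $n=N+1$ *cells* $[f_i,f_{i+1}]$, of lengths $h_i$. Its energy $H$ is the integral against $\mu$ of the linear interpolation of $g$ at the $f_i$. We work with the *excess energy*
$$E=H-\int_0^1 g\,d\mu=\sum_{i=0}^N e(f_i,f_{i+1}),$$
where the usual formula for the interpolation error gives
$$e(a,b)=\int_a^b\!\!\int_a^b\frac{(\min(x,y)-a)(b-\max(x,y))}{b-a}\,w(x)u(y)\,dx\,dy. \tag{1}$$

At a local minimum the $f_i$ are distinct. Otherwise one copy of a repeated frequency could be moved into an adjacent cell, which lowers $E$ because $g$ is strictly convex.

For a function $v$, put $\bar v(x,y)=2\int_0^1(1-\sigma)\,v(x+\sigma(y-x))\,d\sigma$, and let
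$$P(x,y)=\tfrac14(y-x)^2\,\bar w(x,y)\,\bar u(x,y)=\int_x^y\frac{y-s}{y-x}w(s)\,ds\int_x^y\frac{y-s}{y-x}u(s)\,ds. \tag{2}$$
Differentiating (1) gives $\partial_ae=-P(a,b)$ and $\partial_be=P(b,a)$. The first order conditions are therefore
$$P(f_i,f_{i-1})=P(f_i,f_{i+1}). \tag{3}$$
A strictly increasing sequence satisfying (3) is called a *chain*. A *stationary selection* is a chain from $f_0=0$ to $f_{N+1}=1$.

By (2), $\beta(a,b):=-\partial_a\partial_be=\partial_bP(a,b)$ is positive for $a<b$. Hence two consecutive terms of a chain determine all the others, and the dependence is analytic.

The Hessian of $E$ is tridiagonal. Its off-diagonal entries are $-\beta_i=-\beta(f_i,f_{i+1})$, and we write $D_i$ for its diagonal entries. The derivative $\xi$ of a family of chains satisfies
$$\beta_i\xi_{i+1}=D_i\xi_i-\beta_{i-1}\xi_{i-1}. \tag{4}$$
For two solutions $\xi,Y$ of (4), the Wronskian $W=\beta_i(\xi_iY_{i+1}-\xi_{i+1}Y_i)$ does not depend on $i$. Whenever $Y_iY_{i+1}\neq0$,
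$$\frac{\xi_{i+1}}{Y_{i+1}}-\frac{\xi_i}{Y_i}=-\frac{W}{\beta_iY_iY_{i+1}}. \tag{5}$$

Let $J$ be the solution with $J_0=0$ and $J_1=1$. The leading principal minors of the Hessian are $\beta_1\cdots\beta_iJ_{i+1}$. By Sturm's rule, if $J_{N+1}\ne0$ then the Hessian is nondegenerate, and its *index* (the number of negative eigenvalues) is the number of sign changes in $J_1,\dots,J_{N+1}$.

### 2.2 Statement of the result

Let $z_1<\dots<z_m$ be the zeros of $wu$ in $(0,1)$. We call them *flat points*, and we set $z_0=0$ and $z_{m+1}=1$.

**Theorem 1.** *Fix $g$ and $u$ as in Section 2.1. There is a constant $c_*>0$, given by (12), such that as $N\to\infty$:*

1. *the number of local minima of $E$ is $(c_*+o(1))N^m$;*
2. *for $0\le k\le m$, the number of nondegenerate stationary selections of index $k$ is $\big(\binom mk c_*+o(1)\big)N^m$;*
3. *the number of all other stationary selections is $o(N^m)$.*

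*If $m=0$, there is exactly one stationary selection for all large $N$.*

## 3 Counting the stationary selections

We use the coordinate
$$S(x)=\int_0^x(wu)^{1/3},$$
and we put $L_j=S(z_{j+1})-S(z_j)$ and $L=S(1)$. The *weight* of the $i$-th cell is $\delta_i=S(f_{i+1})-S(f_i)$. The letters $c$ and $C$ denote positive constants independent of $N$ and of the selection. We write $A\asymp B$ when $cB\le A\le CB$.

### 3.1 Bounding the weights

Consecutive weights are nearly equal away from the zeros of $wu$. We need this for complex data too.

**Lemma 1.** *For every $M$ there is $\eta>0$ with the following property. Let $w,u$ be holomorphic in the disc of center $x$ and radius $r$, and nonzero at $x$. Assume that $|w|\le M|w(x)|$ and $|u|\le M|u(x)|$ in this disc. Let $S$ be a local primitive of a cube root of $wu$.*

*If $0<|y-x|\le\eta r$, then $P(x,y')=P(x,y)$ has exactly one solution $y'\ne y$ with $|y'-x|\le2\eta r$. It is holomorphic in $(x,y)$, and*
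$$\frac{S(y')-S(x)}{S(x)-S(y)}=1+O_M\!\left(\frac{|y-x|^2}{r^2}\right).$$

*Proof.* Normalize so that $x=0$, $r=1$, $w(0)=u(0)=S'(0)=1$ and $S(0)=0$. Put $b=(wu)'(0)$. Since $\bar v(0,y)=v(0)+v'(0)y/3+O(y^2)$, we have $4P(0,y)=A(y)^2$ with
$$A(y)=y+by^2/6+O(y^3).$$
Also $S(y)=y+by^2/6+O(y^3)$, so $A(y)=S(y)(1+O(y^2))$. By Cauchy's estimates, all constants depend only on $M$. For small $\eta$, the function $A$ is univalent on $|y|\le2\eta$, and the solution is $y'=A^{-1}(-A(y))$. ∎

**Lemma 2.** *In every stationary selection, $\delta_i\asymp1/n$ for all $i$.*

*Proof.* On $[0,1]$, each of $w$ and $u$ is a polynomial times a positive analytic function. For a cell $I=[a,b]$ of length $h$ and weight $\delta$, put $M_I=\max_Iw\cdot\max_Iu$. Then
$$P(a,b)\asymp P(b,a)\asymp h^2M_I,\qquad \delta^3\asymp h^3M_I,\qquad e(a,b)\le C\delta^3. \tag{6}$$
Moreover $M_{I'}\le CM_I$ if $I'$ is adjacent to $I$ and not longer. Indeed, for polynomials of bounded degree these facts follow by rescaling $I$ to unit length and using the compactness of the unit sphere. In that case the constants depend only on the degrees.

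Let $I,I'$ be adjacent cells of a chain, with $h'\le h$. By (3) and (6), $h^2M_I\asymp h'^2M_{I'}\le Ch'^2M_I$. So their lengths are comparable. Since $\delta^3\asymp hP$, so are their weights.

Let $r_i$ be the distance from $f_i$ to the zeros of $wu$ in $[0,1]$, with $r_i=1$ if there are none. Put $\varepsilon_i=\min(1,h_{i-1}/r_i)$. When $\varepsilon_i$ is small, we apply Lemma 1 with radius $cr_i$. Otherwise we use the comparison just proved. In both cases,
$$|\log(\delta_i/\delta_{i-1})|\le C\varepsilon_i^2. \tag{7}$$
It is therefore enough to bound $\sum\varepsilon_i^2$.

Let $z$ be a zero of $wu$, and let $r_0$ be small. Consider three consecutive frequencies $x-h$, $x$, $x+h'$ in $(z,z+r_0)$. If $v\in\{w,u\}$ vanishes at $z$, then $(\log v)'\ge1/(2r_0)$ on this interval, so
$$\bar v(x,x-h)\le v(x)\Big(1-\frac h{12r_0}\Big),\qquad \bar v(x,x+h')\ge v(x)\Big(1+\frac{h'}{6r_0}\Big).$$
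If $v(z)\ne0$, these two averages are $v(x)(1+O(h))$ and $v(x)(1+O(h'))$. For small $r_0$ we obtain
$$h'^2\,(wu)(x)\le4P(x,x+h')=4P(x,x-h)\le h^2\,(wu)(x).$$
Thus cell lengths do not increase as one moves away from $z$. The same holds on $(z-r_0,z)$.

Number the frequencies in either interval by increasing distance from $z$. Apart from the first and the last, the $l$-th one has $\varepsilon_i\le1/(l-1)$. So these frequencies contribute $O(1)$ to $\sum\varepsilon_i^2$, as do those located at zeros. The others contribute at most $\sum h_i^2/r_0^2\le r_0^{-2}$. ∎

Next we follow a complex chain to the right of $z_j$, in the coordinate $s=S(x)-S(z_j)$. The statement on the left is symmetric. Let $p$ and $q$ be the orders of vanishing of $w$ and $u$ at $z_j$, and put $\gamma=1+(p+q)/3$.

**Lemma 3.** *Let $0<\ell<L_j$. There are $\alpha\in(0,1)$, $K_0$ and $C$ with the following property. Suppose that $s_k$ and $\delta_{k-1}=s_k-s_{k-1}$ have arguments in $(-\alpha/2,\alpha/2)$, and that $K:=|s_k/\delta_{k-1}|\ge K_0$. Then the recurrence (3) can be continued, holomorphically in these data, as long as $|s_i|<\ell$. Moreover*
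$$|\delta_i/\delta_l-1|\le\frac C{K+l-k}\qquad(k-1\le l\le i). \tag{8}$$

*Proof.* The function $s^{1/\gamma}$ is analytic in $x$ on $[z_j,z_{j+1})$, with positive derivative. Hence its inverse gives a holomorphic function $x=X(s)$ on a thin sector $|\arg s|<2\alpha$, $0<|s|<\ell'$, for some $\ell'>\ell$. On this sector $|sX'(s)|\asymp|X(s)-z_j|$, and Lemma 1 applies at $X(s)$ with radius $c|X(s)-z_j|$. So, if $|\arg s_i|<\alpha$, $|s_i|<\ell$ and $|\delta_{i-1}/s_i|$ is small, the next term is defined and
$$\delta_i/\delta_{i-1}=1+O(|\delta_{i-1}/s_i|^2).$$

Assume inductively that $|\delta_l/\delta_{k-1}-1|\le\alpha/4$ for $k\le l<i$. These weights have arguments in $(-\alpha,\alpha)$ and real parts at least $|\delta_{k-1}|/3$. Thus, for $k\le l\le i$,
$$|\arg s_l|<\alpha,\qquad |s_l|\ge(K+l-k)|\delta_{k-1}|/3.$$
Consequently $\delta_l/\delta_{l-1}=1+O((K+l-k)^{-2})$. Multiplying these estimates proves (8), and closes the induction if $K_0$ is large. ∎

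For real data this continuation is real, by the uniqueness in Lemma 1. It is then the ordinary chain.

### 3.2 Crossing a flat point

At a flat point, $p$ and $q$ are even and not both zero. The *local model* is the instance $w=x^p$, $u=x^q$ on the real line, with $S(x)=\operatorname{sgn}(x)|x|^\gamma/\gamma$. For $\lambda>0$ and $0\le\theta\le1$, start a chain from
$$x_0=-\lambda\theta,\qquad x_1=\lambda(1-\theta).$$
It is defined for all $i\in\mathbb Z$, because $P(x,y)\to\infty$ as $|y|\to\infty$.

Since $w$ and $u$ are nondecreasing on $[0,\infty)$, equation (3) shows that the cell lengths do not increase for $i\ge1$. Hence $(x_i-x_{i-1})/x_i\le1/(i-1)$. Lemma 3 holds for the model with $\ell=\infty$, by the same proof, and it applies from some index on. The left side is symmetric. Therefore the limits
$$a^\pm(\lambda,\theta)=\lim_{i\to\pm\infty}\delta_i=\lim_{i\to\pm\infty}S(x_i)/i$$
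exist and are positive. By (8), the convergence is uniform on a complex neighborhood of each $(\lambda,\theta)$, so $a^\pm$ is holomorphic there.

By scaling, $a^\pm(\lambda,\theta)=\lambda^\gamma a^\pm(1,\theta)$. Crossing the flat point thus multiplies the weights by
$$R(\theta)=a^+/a^-,$$
an analytic function on $[0,1]$ that depends only on $(p,q)$. Reflection gives $R(1-\theta)=1/R(\theta)$. A chain through $0$ is symmetric, so $R(0)=R(1)=1$.

**Lemma 4.** *We have $R'(0)\neq0$. Consequently the range of $R$ is $[1/\rho,\rho]$ for some $\rho>1$.*

*Proof.* Differentiate the chain at $(\lambda,\theta)=(1,0)$ in the direction with $d\theta=-1$ and $da^-=0$. This gives a solution $\xi$ of (4) with $\xi_0=1$. Scaling gives a second solution $Y_i=x_i$. Their Wronskian is $\beta_0>0$.

Suppose that $R'(0)=0$. Then $da^+=0$ in this direction as well. Since $\gamma\xi_i/x_i$ is the logarithmic derivative of $S(x_i)/i$, we get $\xi_i/x_i\to0$ as $i\to\pm\infty$. By (5), this ratio decreases on $i\ge1$ and on $i\le-1$. It follows that $\xi_1>0$ and $\xi_{-1}>0$. Then (4) gives $D_0>0$.

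On the other hand, symmetry gives $D_0=-2\,\partial_xP(x,1)|_{x=0}$. By (2),
$$\partial_x\log P(x,1)\big|_{x=0}=2-\frac{w(0)}{\int_0^1(1-s)w(s)\,ds}-\frac{u(0)}{\int_0^1(1-s)u(s)\,ds}.$$
Each fraction equals $2$ if the corresponding exponent is zero, and $0$ otherwise. As $p+q>0$, we get $D_0\le0$, a contradiction. ∎

At $z_0=0$ we use the model on the right half-line only, with $x_0=0$ and $x_1=\lambda$. Here $p,q\ge0$ are arbitrary integers, the only parameter is $\lambda$, and $a^+$ is a positive multiple of $\lambda^\gamma$. At $z_{m+1}=1$ we use the mirror image, with $x_0=0$ and $x_{-1}=-\lambda$. We write $\zeta_j$ for the parameter at $z_j$, and $a_j^\pm$, $R_j$, $\rho_j$ for the associated objects.

We now return to $g$ and $u$. Choose $\kappa=\kappa_j$ proportional to $n^{-1/\gamma}$ so that
$$n\big(S(z_j+\kappa x)-S(z_j)\big)\longrightarrow\operatorname{sgn}(x)|x|^\gamma/\gamma.$$
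The *local chain* $(\varphi_i)$ with parameter $\zeta_j$ is the solution of (3) whose two initial terms are the images of those of the model under $x\mapsto z_j+\kappa x$.

**Lemma 5.** *Fix a real parameter $\zeta_j^*$ and $\tau>0$ with $\tau a_j^+(\zeta_j^*)<L_j$. There is a complex neighborhood $U$ of $\zeta_j^*$ on which, for large $n$, the $\varphi_i$ with $0\le i\le\tau n+1$ are defined and holomorphic. For real parameters they lie to the left of $z_{j+1}$.*

*Uniformly on $U$, we have $(\varphi_i-z_j)/\kappa\to x_i$ for each fixed $i$, and*
$$n\delta_i\to a_j^+,\qquad \frac ni\big(S(\varphi_i)-S(z_j)\big)\to a_j^+\qquad(i,n\to\infty,\ i\le\tau n). \tag{9}$$
*The derivatives in $\zeta_j$ converge too. The symmetric statement holds on the left, with $a_j^-$ and $L_{j-1}$.*

*Proof.* After rescaling and multiplication by constants, $w$ and $u$ converge to the monomials of the model, locally uniformly on $\mathbb C$. By the implicit function theorem, any fixed number of steps converges to the model near any real parameter.

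Choose $\ell$ with $\tau a_j^+(\zeta_j^*)<\ell<L_j$. Take $k$ large, then $U$ small, then $n$ large. Lemma 3 applies at index $k$, with $K$ as large as we wish. By (8), each later $n\delta_i$ is as close to $a_j^+(\zeta_j^*)$ as we wish. Hence $|s_i|<\ell$ for $i\le\tau n+1$.

For fixed $i$, the functions $(\varphi_i-z_j)/\kappa$ are bounded on $U$ and converge at its real points. By Vitali's theorem they converge uniformly, once $U$ is shrunk. Now use (8) with $l$ fixed, and then let $l\to\infty$. This gives the first limit in (9), and the second follows by averaging. Cauchy's estimates give the convergence of the derivatives on a smaller $U$. ∎

### 3.3 Selections of a given type

For a stationary selection, define $i_j$ by $f_{i_j}\le z_j<f_{i_j+1}$ for $0\le j\le m$, and put $i_{m+1}=n$. Let $n_j=i_{j+1}-i_j$. The *type* of the selection is the vector $(n_0/n,\dots,n_m/n)$. By Lemma 2, for large $n$ all types lie in a fixed compact subset of
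$$\Delta=\Big\{t\in(0,\infty)^{m+1}:\ \sum_jt_j=1\Big\}.$$

For $t\in\Delta$ and $1\le j\le m$, put
$$y_j(t)=\frac{L_j/t_j}{L_{j-1}/t_{j-1}}.$$
We call $t$ *regular* if, for each $j$, the number $y_j(t)$ is neither $1$ nor a critical value of $R_j$. By Lemma 4, the other $t$ lie in finitely many hyperplanes of $\Delta$.

**Proposition 1.** *Let $n\to\infty$ along a sequence, and prescribe types converging to $t\in\Delta$.*

1. *The number of stationary selections of the prescribed type is eventually bounded. It is eventually zero unless $1/\rho_j\le y_j(t)\le\rho_j$ for all $j$.*
2. *If $t$ is regular, these selections are eventually in bijection with the solutions $\theta\in(0,1)^m$ of $R_j(\theta_j)=y_j(t)$, $1\le j\le m$.*

*Proof.* Around $z_j$, a stationary selection is a local chain, with $f_{i_j+i}=\varphi_i$. This defines its parameter $\zeta=(\zeta_0,\dots,\zeta_{m+1})\in\mathbb R^{2m+2}$, which determines the selection. By Lemma 2, $\lambda_j^\gamma\asymp1$, so these parameters stay in a compact set.

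*Limit points.* Let $\zeta^*$ be a limit of such parameters, and let $\tau<L_j/a_j^+(\zeta_j^*)$. By Lemma 5, the frequency of index $i_j+\lfloor\tau n\rfloor$ lies to the left of $z_{j+1}$, at $S$-distance $L_j-\tau a_j^++o(1)$ from it. Lemma 2 gives
$$0\le t_j-\tau\le C(L_j-\tau a_j^+).$$
Let $\tau$ increase to $L_j/a_j^+$, and argue in the same way from $z_{j+1}$. We find that $\zeta^*$ satisfies
$$a_j^+(\zeta_j)=a_{j+1}^-(\zeta_{j+1})=L_j/t_j\qquad(0\le j\le m). \tag{10}$$

This system says that $R_j(\theta_j)=y_j(t)$ for $1\le j\le m$, and it then determines every $\lambda_j$. By Lemma 4 it has finitely many solutions with $\theta\in[0,1]^m$, and each is isolated in $\mathbb C^{2m+2}$. It has none unless all $y_j(t)$ lie in the stated ranges.

*Matching.* Fix a solution $\zeta^*$ of (10), and put $k_j=i_j+\lfloor n_j/2\rfloor$. The local chains at $z_j$ and at $z_{j+1}$ each give a value to the pair $(S(f_{k_j}),\,n\delta_{k_j})$. Let $\Psi_n(\zeta)\in\mathbb C^{2m+2}$ list the differences of these two values, for $0\le j\le m$.

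Every stationary selection of the prescribed type with parameter near $\zeta^*$ gives a zero of $\Psi_n$. Conversely, at a real zero with all $\theta_j\in(0,1)$, neighboring local chains agree on two consecutive terms. They then join into such a selection.

Apply Lemma 5 with $\tau=2t_j/3$. On a fixed complex neighborhood of $\zeta^*$, the maps $\Psi_n$ are holomorphic and converge uniformly to
$$\Psi=\Big(\tfrac{t_j}2\,(a_j^++a_{j+1}^-)-L_j,\ \ a_j^+-a_{j+1}^-\Big)_{0\le j\le m}.$$
The equation $\Psi=0$ is exactly (10).

We use Rouché's theorem in several variables [1]. It says that if holomorphic maps converge uniformly near an isolated zero of their limit, then their number of zeros in a small ball, counted with multiplicity, is eventually the multiplicity of that zero. All the parameters we must count approach the finite set of solutions of (10), so this proves part 1.

If $t$ is regular, then $\theta_j^*\in(0,1)$ and $R_j'(\theta_j^*)\ne0$. The maps $\zeta_j\mapsto(a_j^-,a_j^+)$ are then locally invertible, and $\zeta^*$ is a simple zero of $\Psi$. So $\Psi_n$ has exactly one zero near $\zeta^*$. It is real, because $\Psi_n$ commutes with conjugation. This proves part 2. ∎

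**Proposition 2.** *In part 2 of Proposition 1, the selection corresponding to $\theta$ is eventually nondegenerate. Its index is the number of $j$ with $R_j'(\theta_j)>0$.*

*Proof.* We count the sign changes of $J$ block by block. Block $j$ consists of the indices from $k_{j-1}$ to $k_j+1$. Block $0$ starts at $0$, and block $m+1$ ends at $N+1$. For a solution $\xi$ of (4), put $v_i=S'(f_i)\xi_i$ and
$$[\xi]_j=\big(v_{k_j},\ n(v_{k_j+1}-v_{k_j})\big).$$
Suppose that on block $j$, $\xi$ is the derivative of the local chain in a direction $V$, and that $V\to V^*$. Then (9) gives
$$[\xi]_j\to da_j^+(V^*)\,(t_j/2,\,1),\qquad [\xi]_{j-1}\to da_j^-(V^*)\,(-t_{j-1}/2,\,1). \tag{11}$$

On block $j$, let $Y$ be the derivative with respect to $\lambda_j$. For large $n$, each $Y_i$ has the sign of $f_i-z_j$. For large $|i-i_j|$ this follows from (9), since $\partial_\lambda a_j^\pm>0$. For bounded $|i-i_j|$ it follows from $Y_i/\kappa\to x_{i-i_j}/\lambda_j$.

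We show by induction on $j\le m$ that the direction of $[J]_j$ converges to that of $(t_j/2,1)$ or to its opposite. On block $0$, $J$ is a positive multiple of $Y$. So the claim holds for $j=0$, and this block has no sign change.

Assume the claim for $j-1$. Take $\xi=\pm J$ so that the direction of $[\xi]_{j-1}$ tends to that of $(t_{j-1}/2,1)$. By (11), the direction of $[Y]_{j-1}$ tends to that of $(-t_{j-1}/2,1)$. The Wronskian $W$ of $\xi$ and $Y$ has the sign of the determinant of these two vectors, so $W>0$. By (5), the ratio $\xi/Y$ is negative and decreasing as long as $Y<0$. Thus $\xi$ is positive on that part of the block.

If $j=m+1$, then $W=-\beta_N\xi_{N+1}Y_N$ gives $\xi_{N+1}>0$. So the last block has no sign change, and $J_{N+1}\neq0$.

Now let $j\le m$. For $i>i_j$ we have $Y_i>0$, and $\xi/Y$ is again decreasing. Between $k_{j-1}$ and $k_j$, the sequence $\xi$ therefore has no sign change if $\xi_{k_j}>0$, and exactly one if $\xi_{k_j}<0$.

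It remains to find this sign. Multiply $\xi$ by a positive number so that it corresponds to a unit direction $V$, and let $V^*$ be a limit point of $V$. The vectors $(t_{j-1}/2,1)$ and $(-t_{j-1}/2,1)$ are independent. Hence (11) and the induction hypothesis force $da_j^-(V^*)=0$. In particular $d\theta(V^*)\ne0$.

Evaluating the Wronskian on the cell containing $z_j$ gives
$$W=-\beta_{i_j}\kappa^2\lambda_j\,d\theta(V).$$
So $d\theta(V^*)<0$, and this determines $V^*$. Finally,
$$da_j^+(V^*)=a_j^-\,R_j'(\theta_j)\,d\theta(V^*)$$
is nonzero and has the sign of $-R_j'(\theta_j)$. By (11), the claim holds for $j$, and block $j$ contains a sign change exactly when $R_j'(\theta_j)>0$. ∎

### 3.4 Summing over the types

Let $\nu_j(y)$ be the number of $\theta\in(0,1)$ with $R_j(\theta)=y$ and $R_j'(\theta)<0$. This function is bounded. Suppose that $y\ne1$ is not a critical value. Since $R_j(0)=R_j(1)=1$, there are then equally many solutions with $R_j'>0$. Also, $\nu_j(y)\ge1$ if $1/\rho_j<y<\rho_j$.

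Define
$$T=\{t\in\Delta:\ 1/\rho_j\le y_j(t)\le\rho_j\text{ for all }j\},\qquad c_*=\int_T\prod_{j=1}^m\nu_j(y_j(t))\,dt_1\cdots dt_m, \tag{12}$$
with $c_*=1$ if $m=0$. At the point $t^*=(L_j/L)_j$, all $y_j$ equal $1$. By Lemma 4, $t^*$ is interior to $T$, so $c_*>0$.

*Proof of Theorem 1.* The case $m=0$ is part 2 of Proposition 1, together with Proposition 2. Let $m\ge1$.

For $t\in\Delta$, take $n_j=\lfloor nt_j\rfloor$ for $j\ge1$, and $n_0=n-\sum_{j\ge1}n_j$. Let $F_{n,k}(t)$ be the number of nondegenerate stationary selections of this type and of index $k$. Their total number over all types is $n^m\int_\Delta F_{n,k}\,dt_1\cdots dt_m$.

For large $n$, the number of stationary selections of any one type is bounded uniformly. Otherwise we could extract a sequence of types converging in $\Delta$ and contradicting Proposition 1. At each regular $t$, Propositions 1 and 2 give
$$F_{n,k}(t)\longrightarrow\binom mk\prod_j\nu_j(y_j(t)).$$
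They also show that, eventually, this type has no other stationary selections. Dominated convergence proves parts 2 and 3.

A nondegenerate stationary selection is a local minimum exactly when its index is $0$, so part 1 follows. ∎

For example, take $\mu$ uniform and $g(f)=f+(f-\frac12)^4$, which is increasing and convex. There are asymptotically $c_*N$ local minima, with $c_*\ge(\rho-1)/(\rho+1)$. Here $\rho$ is the constant of Lemma 4 for $(p,q)=(2,0)$. A rough numerical iteration of (3) suggests $\rho\approx1.4$, a value that we do not use.

## 4 Some extensions

### 4.1 The energy of the local minima

Let $E^*$ be the minimum of $E$ for a given $N$, and put
$$Q(t)=L^{-3}\sum_{j=0}^mL_j^3/t_j^2.$$
This function has a positive definite Hessian. Its minimum on $\Delta$ is $Q(t^*)=1$.

**Theorem 2.** *Fix $g$ and $u$ as in Section 2.1, with $m\ge1$, and let $N\to\infty$.*

1. *For a local minimum chosen uniformly at random, $E/E^*$ converges in law to $Q(t)$, where $t$ has density $c_*^{-1}\prod_j\nu_j(y_j(t))$ on $T$.*
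2. *For each $\varepsilon>0$, the proportion of local minima with $E\le(1+\varepsilon)E^*$ has a limit. This limit is of order $\varepsilon^{m/2}$ as $\varepsilon\to0$.*
3. *The largest value of $E/E^*$ at a local minimum tends to $\max_TQ>1$.*

*Proof.* Consider stationary selections whose types converge to $t$ and whose parameters converge. By (9) and (10), all but $o(n)$ of the cells between $z_j$ and $z_{j+1}$ satisfy $n\delta_i=L_j/t_j+o(1)$.

By (1), $e=(1+o(1))\delta_i^3/12$ uniformly for cells at a fixed positive distance from the $z_j$. By (6) and Lemma 2, the cells within $S$-distance $r$ of the $z_j$ contribute $O(r)+o(1)$ to $n^2E$. Letting $r\to0$ gives $n^2E\to L^3Q(t)/12$. By compactness, uniformly over all stationary selections,
$$n^2E=\tfrac1{12}L^3\,Q(\text{type})+o(1).$$

The regular points of $T$ are dense in $T$, and each is a limit of types of local minima. The global minimum is itself stationary. We thus recover the classical limit $n^2E^*\to L^3/12$, so that $E/E^*=Q(\text{type})+o(1)$.

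All limit points of types lie in $T$, which proves part 3. Inserting a continuous test function in the proof of Theorem 1 gives the limit law of the type, and hence part 1. Near $t^*$, the density is bounded above and below almost everywhere, and $Q(t)-1\asymp|t-t^*|^2$. The level sets of $Q$ have measure zero, so part 2 follows. ∎

### 4.2 The polynomial case

In this section $\mu$ is uniform, and $g$ is a polynomial of degree $d\ge2$ that is convex on $[0,1]$.

**Corollary 1.** *For each such $g$, the number of stationary selections is $O(N^{\lfloor d/2\rfloor-1})$ as $N\to\infty$. For every $d$, some such $g$ has this order of local minima.*

*There is also an absolute constant $\rho>1$ with the following property. For every even $d\ge4$, some such $g$ has a local minimum with $E\ge\frac19\rho^{\,d-2}E^*$ for all large $N$.*

*Proof.* Interior zeros of $g''$ have even order, so $m\le\lfloor d/2\rfloor-1$. Equality holds for $g''=\prod_j(f-z_j)^2$, multiplied by $1+f$ when $d$ is odd. Theorem 1 gives the first two claims.

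For even $d=2m+2$, choose the distinct points $z_1,\dots,z_m$ so close to $\frac12$ that $L_0^2L_m>L^3/9$. All the $\rho_j$ equal the constant $\rho$ for $(p,q)=(2,0)$. At the point of $T$ where every $y_j$ equals $\rho$, we have $L_m/t_m=\rho^mL_0/t_0\ge\rho^mL_0$. Hence $Q(t)>\rho^{2m}/9$, and Theorem 2 applies. ∎

Corollary 1 concerns a fixed polynomial. The next result is uniform in $g$ and $N$, at the price of an average over the maximal frequency. Let $Z_N(b)$ be the number of stationary selections for the range $[0,b]$.

**Theorem 3.** *For every $d\ge2$ there is $C_d$ such that, for uniform $\mu$, every polynomial $g$ of degree $d$ convex on $[0,1]$, and every $N\ge1$,*
$$\frac1L\int_0^1Z_N(b)\,g''(b)^{1/3}\,db\le C_d\,N^{\lfloor d/2\rfloor-1}.$$

The exponent is sharp, by Theorem 1 and Fatou's lemma.

*Proof.* All constants in this proof depend only on $d$. If $d=2$, chains are equally spaced and $Z_N=1$, so let $d\ge3$.

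Consider a chain from $f_0=0$ to $f_n=b$. Let $r_i$ now be the distance from $f_i$ to the *complex* roots of $w$, and put $\varepsilon_i=\min(1,h_{i-1}/r_i)$. On the disc of center $f_i$ and radius $r_i$ we have $|w|\le2^dw(f_i)$. So (6), (7) and the comparison of adjacent cells hold uniformly.

*Step 1: all weights are comparable to $\delta:=S(b)/n$.* By (7), it is enough to bound $\sum_i\min(1,h_{i-1}/|f_i-\omega|)^2$ for each root $\omega$. Cut $[0,b]$ into at most $d$ intervals on which both $w$ and $|f-\omega|$ are monotone. In each such interval $I$, discard the first and the last frequency.

If the two functions increase in the same direction, the cell lengths do not increase in that direction, by (3). The $l$-th term of the sum is then at most $(l-1)^{-2}$.

Otherwise, $w$ is largest at the endpoint $a$ of $I$ nearest to $\omega$. On the far half of $I$, the polynomial $w(f)/(f-\omega)$ has modulus at most $2w(a)/|I|$. Its modulus at $a$ is therefore at most $Cw(a)/|I|$, which means that $|I|\le C|a-\omega|$. So $\sum h_{i-1}/|f_i-\omega|\le C$ on $I$.

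*Step 2: decay of $\varepsilon_i$.* For each root $\omega$, let $\hat\omega$ be the nearest point of $[0,b]$. Mark the first index $i\ge1$ with $f_i\ge\hat\omega$. Mark also $1$ and $n$, and call $B$ the set of marked indices. Nonreal roots come in conjugate pairs, and roots in $(0,b)$ are multiple. Hence $|B|\le\lfloor d/2\rfloor+1$.

Let $\omega$ be a root nearest to $f_i$, and $i'$ its marked index. The interval between $f_i$ and $\hat\omega$ has length at most $r_i$, and it contains at least $|i-i'|-1$ cells. By Step 1 and (6),
$$(|i-i'|-1)\,\delta\le Cr_iS'(f_i)\le Cr_i\delta/h_{i-1}.$$
Therefore $\varepsilon_i\le C/(1+\operatorname{dist}(i,B))$.

*Step 3: the linearized recurrence.* Let $J_i=\partial f_i/\partial f_1$, with $f_0=0$ fixed. Put $v_0=0$ and $v_i=\sigma_iJ_i$, where $\sigma_i=S'(f_i)$ if $\varepsilon_i<1$, and $\sigma_i=\delta/h_{i-1}$ otherwise. In both cases $\sigma_i\asymp\delta/h_{i-1}$ and $S'(f_i)\le C\sigma_i$. With $v_i'=v_i-v_{i-1}$, we claim that
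$$|v_{i+1}'-v_i'|\le C\varepsilon_i^2|v_i'|+C\varepsilon_i^3|v_i|. \tag{13}$$

Suppose first that $\varepsilon_i$ is below a small constant. Then $v_l$ is the derivative of $S(f_l)$ for $|l-i|\le1$. By Lemma 1, $\delta_i-\delta_{i-1}$ is a holomorphic function of $(S(f_i),\delta_{i-1})$. It is $O(\delta\varepsilon_i^2)$ on a polydisc of radii $c\delta/\varepsilon_i$ and $c\delta$, so Cauchy's estimates give (13).

Otherwise, use the formulas $\beta_i=\frac12\int_{f_i}^{f_{i+1}}w$ and $D_i=\frac12(h_{i-1}+h_i)w(f_i)$. They show that $\beta_{i-1}$ and $D_i$ are $O(\beta_i)$. Then (4) gives $|v_{i+1}|\le C(|v_i|+|v_{i-1}|)$, which implies (13) in this case.

*Step 4: growth between marked indices.* Let $k<k'$ be consecutive in $B$. On the first and second halves of $[k,k']$, consider respectively
$$\Lambda_i=\max\Big(|v_i'|,\frac{|v_i|}{i-k+1}\Big),\qquad \tilde\Lambda_i=|v_i|+(k'-i+1)|v_i'|.$$
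By Step 2 and (13),
$$\Lambda_{i+1}\le\Big(1+\frac C{(i-k+1)^2}\Big)\Lambda_i,\qquad \tilde\Lambda_{i+1}\le\Big(1+\frac C{(k'-i+1)^2}\Big)\tilde\Lambda_i.$$
The products of these factors are bounded, and $\tilde\Lambda_i\le2n\Lambda_i$ at the midpoint. So $|v|+|v'|$ grows by a factor at most $Cn$ from $k$ to $k'$. There are at most $\lfloor d/2\rfloor$ such stretches, and $v_1=v_1'\asymp S(f_1)/f_1$. Hence
$$S'(f_n)\,|J_n|\le Cn^{\lfloor d/2\rfloor}\,S(f_1)/f_1.$$

*Step 5: integration.* Let $\Omega$ be the open set of values of $f_1$ for which the chain exists up to index $n$, with $f_n<1$. Put $x^*=\sup\Omega$. By Step 1, $S(x^*)\le CL/n$. The change of variables formula with multiplicities gives
$$\int_0^1Z_N(b)S'(b)\,db=\int_\Omega S'(f_n)|J_n|\,df_1\le Cn^{\lfloor d/2\rfloor}\,x^*\max_{[0,x^*]}S'.$$
By (6), $x^*\max_{[0,x^*]}S'\le CS(x^*)\le CL/n$, and the theorem follows. ∎

### 4.3 Remaining questions

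We have not proved that the bound of Theorem 3 holds for every $b$, uniformly in $g$. The difficulty comes from complex roots of $g''$ that approach the real axis as $N$ grows. Our results also leave aside the nonconvex costs considered in [5], and measures with atoms.

## 5 Conclusion

For an analytic, convex, non-affine cost and an analytic likelihood, the number of locally optimal selections of $N$ frequencies is asymptotic to $c_*N^m$, where $m$ is the number of flat points. Each flat point can hold cells of different weights in balance on its two sides. A positive fraction of all the ways to share the frequencies among the $m+1$ intervals therefore yields a local minimum, while only the sharings close to $t^*$ have nearly optimal excess energy.

## References

1. L. A. Aizenberg and A. P. Yuzhakov. *Integral Representations and Residues in Multidimensional Complex Analysis.* American Mathematical Society, 1983.
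2. P. Albers and S. Tabachnikov. Introducing symplectic billiards. arXiv:1708.07395, 2017.
3. D. L. Barrow, C. K. Chui, P. W. Smith, and J. D. Ward. Unicity of best mean approximation by second order splines with variable knots. *Mathematics of Computation*, 32:1131–1143, 1978.
4. J. Chow. On the uniqueness of best $L_2[0,1]$ approximation by piecewise polynomials with variable breakpoints. *Mathematics of Computation*, 39:571–585, 1982.
5. B. Gaujal and E. Thierry. Optimal frequency selection in circuit designs for energy minimization. LIP, ENS-Lyon.
6. B. Jourdain and G. Pagès. Optimal dual quantizers of 1D log-concave distributions: uniqueness and Lloyd like algorithm. arXiv:2010.10816, 2020.
7. V. F. Lazutkin. The existence of caustics for a billiard problem in a convex domain. *Mathematics of the USSR-Izvestiya*, 7:185–214, 1973.
8. J. N. Mather. Glancing billiards. *Ergodic Theory and Dynamical Systems*, 2:397–403, 1982.
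9. G. Pagès and B. Wilbertz. Intrinsic stationarity for vector quantization: foundation of dual quantization. arXiv:1010.4642, 2010.
10. C. Ugaz, L. Han, and A. Lim. Knot locating in piecewise linear approximation. arXiv:1909.03112, 2019.
11. O. Zaitsev. Semiclassical surface of section perturbation theory. arXiv:nlin/0101002, 2001.
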